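\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\varkappa}
\newcommand{\eps}{\varepsilon}

\title{When cycle-slipping estimates survive a singular perturbation:\\
a critical decay rate for Volterra synchronization systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of phase synchronization systems usually omit small time constants, and restoring one produces a singular perturbation. Frequency-domain estimates for the number of slipped cycles are known to survive this perturbation. We ask whether an estimate survives merely because it is true for the unperturbed equation. For Volterra equations with a periodic $C^1$ nonlinearity, an exponentially decaying kernel and hyperbolic equilibria, the answer depends on a critical rate $r_*$, determined by the kernel and the unstable equilibria. Suppose that, for some $r<r_*$, all unperturbed solutions with free terms $O(e^{-rt})$ converge to equilibria. Then the total variation of the phase error is at most an affine function of the $L^1$ norm of the free term, uniformly in the small parameter. The worst-case phase deviation also tends to that of the unperturbed equation, for all but countably many amplitudes of the free term. For $r>r_*$ both conclusions can fail. We construct a system whose unperturbed solutions converge and slip a bounded number of cycles for such free terms, but which has a solution slipping forever for every sufficiently small positive value of the parameter.
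\end{abstract}

\section{INTRODUCTION}

Small inertias and parasitic capacitances are commonly left out of a mathematical model. Putting them back adds a higher derivative with a small coefficient $\mu$. On a finite time interval this has little effect, but the long-time behavior may change.

We study this effect for \emph{phase synchronization systems} (PSS), such as phase-locked loops, whose nonlinearity is a $\Delta$-periodic function of the phase error $\sigma$. A PSS is \emph{gradient-like} if each solution tends to an equilibrium. The \emph{number of slipped cycles} is the largest integer $k$ such that $|\sigma(t)-\sigma(0)|=k\Delta$ at some moment. Thus
\begin{equation}\label{slip}
k\Delta\le\sup_{t\ge0}|\sigma(t)-\sigma(0)|\le\int_0^\infty|\dot\sigma(t)|\,dt .
\end{equation}

Frequency-domain bounds for $k$ were obtained for finite-dimensional systems in \cite{EL} and for Volterra equations in \cite{LRS}. Later developments can be found in \cite{SP19,SPU19}. Smirnova, Proskurnikov and Utina \cite{SPU} showed that bounds of this kind hold uniformly for small $\mu$. Their proof verifies the frequency inequality anew for the perturbed transfer function. It therefore applies to systems which pass a particular sufficient test.

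This suggests a question. Suppose we know only that the unperturbed equation is gradient-like and slips a bounded number of cycles for free terms bounded by $Me^{-rt}$. Does the same follow for small $\mu>0$, and with the same bound?

General perturbation theory addresses related questions under the assumption that connections between invariant sets form no cycles. This assumption is used for gradient-like semigroups in \cite{CL}, for input-to-state stability of multistable systems in \cite{AE}, and for their singular perturbations in \cite{FA}. Convergence of all unforced solutions does not exclude such cycles. On the other hand, a vanishing disturbance can lead a solution along a cycle forever \cite{Thieme,BH}. We use a quantitative form of this idea to deduce the absence of cycles from gradient-like behavior.

In this paper we answer the question for systems with hyperbolic equilibria, in terms of a rate $r_*$ defined in Section II.
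\begin{itemize}
\item For $r<r_*$ the answer is positive. Gradient-like behavior alone is equivalent to an affine $L^1$ bound for the integral in \eqref{slip} and for the output of the nonlinearity (Theorem~\ref{T1}). This bound persists for small $\mu$ (Theorem~\ref{T3}). Every bound for the worst-case deviation is inherited, with an arbitrarily small loss in the bound and in $M$ (Theorem~\ref{T4}). No frequency inequality is assumed.
\item For $r>r_*$ the answer is in general negative. An arbitrarily small $\mu$ can turn bounded slipping into perpetual slipping (Theorems~\ref{T2} and~\ref{T5}).
\end{itemize}
Unlike the constants of \cite{SPU}, those of Theorem~\ref{T1} are obtained by compactness and are not explicit. The case $r=r_*$ is not treated.

\section{Problem setup}

We consider the equation of \cite{SPU},
\begin{equation}\label{orig}
\mu\ddot\sigma(t)+\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))-\int_0^t\gamma(t-\tau)\varphi(\sigma(\tau))\,d\tau\qquad(t\ge0),
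\end{equation}
with a continuous initial function $\sigma^0$ on $[-h,0]$. Here $\mu,h\ge0$, $\rho\in\R$, and $\gamma$ is piecewise continuous and decays exponentially. The function $\varphi\in C^1$ is $\Delta$-periodic. Its set of zeros $E$ is nonempty, and all zeros are simple. Put $m=\max|\varphi|$ and $L=\max|\varphi'|$.

Let $\delta_h$ be the unit mass at $h$. Introduce the measure $\kk=\gamma(t)\,dt-\rho\delta_h$, its total variation $\|\kk\|$, and the transfer function $K(p)=\int e^{-pt}\kk(dt)$. Set $\eta(t)=\varphi(\sigma(t))$ for $t\ge0$ and $\eta(t)=0$ for $t<0$. Then \eqref{orig} and its unperturbed version become
\begin{align}
\mu\ddot\sigma+\dot\sigma+\kk*\eta&=g,\label{pert}\\
\dot\sigma+\kk*\eta&=g,\label{red}
\end{align}
with the \emph{free term} $g(t)=\alpha(t)+\rho\varphi(\sigma^0(t-h))\one_{[0,h)}(t)$. We allow any $g\in L^1(0,\infty)$. Solutions exist and are unique because $\varphi$ is Lipschitz. The notation $g=O(e^{-rt})$ means that $e^{rt}g(t)$ is bounded on $[0,\infty)$.

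Equation \eqref{red} is called \emph{$r$-gradient-like} if every solution of class $C^1[0,\infty)$ with $g=O(e^{-rt})$ tends to a point of $E$. These are exactly the solutions of \eqref{orig} with $\mu=0$ and continuous $\alpha=O(e^{-rt})$.

The characteristic function at $\theta\in E$ is $\chi_\theta(p)=p+\varphi'(\theta)K(p)$. The hyperbolicity condition is
\begin{equation}\tag{H}
\chi_\theta(i\omega)\ne0\qquad\text{for all }\omega\in\R,\ \theta\in E.
\end{equation}
Under (H), we call $\theta$ \emph{stable} if $\chi_\theta$ has no zeros with $\operatorname{Re}p\ge0$, and \emph{unstable} otherwise. The \emph{critical rate} $r_*$ is the supremum of all $r>0$ such that $\gamma=O(e^{-rt})$ and, for every unstable $\theta$,
\[
\chi_\theta(p)\neq0\qquad\text{for }-r\le\operatorname{Re}p\le0 .
\]
Since $K$ is bounded and analytic in a strip around the imaginary axis, (H) implies $r_*>0$.

Finally, the worst-case phase deviation is
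\[
D_\mu(M,r)=\sup|\sigma(t)-\sigma(0)| .
\]
The supremum is over $t\ge0$ and all solutions of \eqref{pert} with $|g(t)|\le Me^{-rt}$ and, if $\mu>0$, with $|\dot\sigma(0)|\le M$. Our goal is to compare $D_\mu$ with $D_0$.

\section{Estimates for the unperturbed equation}

A \emph{complete solution} is a function $u\in C^1(\R)$ with $\dot u+\kk*\varphi(u)=0$ on $\R$. Its restriction to $t\ge0$ solves \eqref{red} with $|g(t)|\le m|\kk|((t,\infty))$. This is $O(e^{-rt})$ for all $r<r_*$.

A \emph{connection} is a nonconstant complete solution with limits $u(\pm\infty)\in E$. A \emph{chain} starting at $\theta_0$ is a finite or infinite sequence of connections with $u_1(-\infty)=\theta_0$ and $u_{j+1}(-\infty)=u_j(+\infty)$. The empty chain is allowed.

We need three lemmas. The first describes solutions near an equilibrium.

\begin{lemma}\label{L1}
Assume {\rm(H)}. There exist $d,C_0>0$ such that for every $\theta\in E$ the following holds.

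1) If a solution of \eqref{red} satisfies $|\sigma-\theta|\le d$ on an interval $J$, then $\int_J|\eta|\le C_0(1+\int_J|g|)$.

2) If a complete solution satisfies $|u-\theta|\le d$ on $(-\infty,0]$, then $u(-\infty)=\theta$. If in addition $\theta$ is stable, or the inequality holds on all of $\R$, then $u\equiv\theta$.

3) If $\theta$ is unstable, $0<r<r_*$, $g=O(e^{-rt})$ and the solution of \eqref{red} tends to $\theta$, then $\sigma-\theta=O(e^{-rt})$.
\end{lemma}

\begin{proof}
Put $a=\varphi'(\theta)$. Take a closed strip around the imaginary axis in which $K$ is bounded and $\chi_\theta\ne0$. For large $N$ the function $1/\chi_\theta(p)-1/(p+N)$ is analytic and $O(|p|^{-2})$ there. Inverting the two-sided Laplace transform and shifting the contour, we obtain a bounded function $G$ on $\R$ which decays exponentially at both ends and satisfies
\[
\dot G+a\kk*G=\delta_0 .
\]
If $\theta$ is stable, then $G=0$ for $t<0$. If $\theta$ is unstable, then $G=O(e^{-r't})$ for all $r'<r_*$.

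Let $J$ have endpoints $t_1<t_2$. Put $z=(\sigma-\theta)\one_J$ and write $\eta\one_J=az+\psi z$, where $\sup|\psi|\to0$ as $\sup|z|\to0$. In the sense of distributions,
\[
\dot z+a\kk*z=g\one_J-\kk*(\psi z)+R,
\]
\[
R=z(t_1)\delta_{t_1}-\one_J\,\kk*(\eta\one_{t<t_1})-z(t_2)\delta_{t_2}+\one_{t>t_2}\,\kk*(\eta\one_J).
\]
Terms belonging to an infinite endpoint are omitted. Hence
\begin{equation}\label{green}
z=G*\bigl(g\one_J+R-\kk*(\psi z)\bigr).
\end{equation}
The same formula holds for complete solutions, with $g=0$ and $\eta=\varphi(u)$ on $\R$. Choose $d$ so that $\|G\|_1\|\kk\|\sup|\psi|\le1/2$ whenever $\sup|z|\le d$. One $d$ serves all $\theta$, since $E$ is finite modulo $\Delta$.

1) The total variation of $R$ is at most $R_0=2d+2m\int t\,|\kk|(dt)$. For bounded $J$, \eqref{green} gives $\|z\|_1\le2\|G\|_1(R_0+\int_J|g|)$. Unbounded $J$ are obtained by exhaustion. It remains to use $|\eta|\le L|z|$ on $J$.

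2) By the last estimate, the Lipschitz function $u-\theta$ is integrable on $(-\infty,0]$, so $u(-\infty)=\theta$. For $J=\R$ we have $R=0$, and \eqref{green} gives $\sup|z|\le\frac12\sup|z|$. For stable $\theta$ and $J=(-\infty,0]$ the same inequality holds, because $G*R=0$ for $t<0$. Forward uniqueness then gives $u\equiv\theta$.

3) Take $J=[T,\infty)$ and the bounded weight $w_N(t)=\min\{e^{r\max(t,0)},N\}$. It satisfies $w_N(t)\le w_N(t-\tau)e^{r\max(\tau,0)}$. Both $G$ and $\kk$ are integrable with the weight $e^{r\max(t,0)}$, and $G*(g\one_J+R)=O(e^{-rt})$. Thus
\[
\sup w_N|z|\le C+C'\sup|\psi|\,\sup w_N|z|,
\]
where $C$ is independent of $N$, and $C'$ is independent of $N$ and $T$. Choose $T$ so that $C'\sup|\psi|\le1/2$, and let $N\to\infty$.
\end{proof}

In particular, each connection starts at an unstable equilibrium and leaves its $d$-neighborhood. The next lemma shows that a small free term can lead one solution along an entire chain.

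\begin{lemma}\label{L2}
Assume {\rm(H)} and $0<r<r_*$. Let $u_0$ solve \eqref{red} with $g=O(e^{-rt})$ and tend to $\theta_0\in E$. Let $u_1,u_2,\dots$ be a chain starting at $\theta_0$. Fix $\eps>0$ and compact intervals $I_0\subset[0,\infty)$, $I_j\subset\R$. Then \eqref{red} has a solution $\tilde\sigma$, with a free term satisfying
\[
|\tilde g(t)|\le|g(t)|+\eps e^{-rt},
\]
such that $\tilde\sigma=u_0$ on $I_0$ and $\tilde\sigma(\tau_j+\cdot)=u_j$ on $I_j$, where $\tau_j+I_j\subset[j,\infty)$. If $u_0\in C^1$, then $\tilde\sigma\in C^1$.
\end{lemma}

\begin{proof}
We first attach one connection. Let $\sigma$ solve \eqref{red} with $g=O(e^{-rt})$ and tend to $\theta$, and let $u$ be a connection starting at $\theta$. Then $\theta$ is unstable, so $z=\sigma-\theta$ and $\eta$ are $O(e^{-rt})$ by Lemma~\ref{L1}.

Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ for $t\le T$ and to $0$ for $t\ge2T$, with $|\dot\zeta|\le2/T$. Put $\sigma_1=\theta+\zeta z$ and $\eta_1=\varphi(\sigma_1)\one_{t\ge0}$. The free term $g_1$ of $\sigma_1$ satisfies
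\[
g_1-\zeta g=\dot\zeta z+\kk*(\eta_1-\zeta\eta)+\bigl[\kk*(\zeta\eta)-\zeta\,(\kk*\eta)\bigr].
\]
The first and third terms are bounded by $CT^{-1}e^{-rt}$, because $\int te^{rt}|\kk|(dt)<\infty$. The function $\eta_1-\zeta\eta$ vanishes for $t\le T$. For $t\ge T$ it equals $\varphi(\theta+\zeta z)-\zeta\varphi(\theta+z)=o(1)|z|$, uniformly as $T\to\infty$. Therefore $\sup e^{rt}|g_1-\zeta g|\to0$ as $T\to\infty$.

Fix a large $T$ and a smooth $\xi$ equal to $0$ for $t\le2T$ and to $1$ for $t\ge2T+1$. Put
\[
z_2(t)=\xi(t)\bigl(u(t-\tau)-\theta\bigr),\qquad\sigma_2=\sigma_1+z_2 .
\]
At every moment one of $\sigma_1-\theta$ and $z_2$ vanishes. So $\varphi(\sigma_2)=\varphi(\sigma_1)+\varphi(\theta+z_2)$, and the free term $g_2$ of $\sigma_2$ satisfies
\[
g_2-g_1=\dot z_2+\kk*\varphi(\theta+z_2).
\]
The right-hand side would vanish if $z_2$ were replaced by $u(\cdot-\tau)-\theta$. These two functions differ only for $t\le2T+1$. There both tend to zero uniformly, with their derivatives, as $\tau\to\infty$. Hence $\sup_{t\ge0}e^{rt}|g_2-g_1|\to0$ as $\tau\to\infty$.

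Thus $\sigma_2=\sigma$ on $[0,T]$, $\sigma_2=u(\cdot-\tau)$ on $[2T+1,\infty)$, and $|g_2|\le|g|+\eps'e^{-rt}$ with any prescribed $\eps'>0$. Apply this step to $u_1,u_2,\dots$ in turn, with $\eps'=2^{-j}\eps$. At step $j$ take $T\ge j$ beyond all previously placed intervals, and then take $\tau=\tau_j$ so large that $\tau_j+I_j\subset[2T+1,\infty)$. On each bounded interval the construction stabilizes after finitely many steps, and it yields $\tilde\sigma$.
\end{proof}

We shall use the following compactness property. Let $\sigma_n$ solve \eqref{red} with free terms $g_n$. Suppose that $s_n\to\infty$, the values $\sigma_n(s_n)$ are bounded, and $g_n(s_n+\cdot)\to0$ in $L^1_{\rm loc}(\R)$. Then a subsequence of $\sigma_n(s_n+\cdot)$ tends locally uniformly to a complete solution. Indeed, $|\dot\sigma_n|\le m\|\kk\|+|g_n|$, so the Arzel\`a--Ascoli theorem applies. Dominated convergence allows passage to the limit in the integrated equation.

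The third lemma is a version of the familiar decomposition into broken trajectories.

\begin{lemma}\label{L3}
Assume {\rm(H)}. Suppose that every complete solution has a limit $u(+\infty)\in E$ and that there are no infinite chains. Let $\sigma_n$ solve \eqref{red} with free terms $g_n$, and let $t_n\ge0$ satisfy
\begin{equation}\label{tail}
\lim_{T\to\infty}\limsup_{n\to\infty}\int_{t_n+T}^\infty|g_n|=0 .
\end{equation}
Let $\sigma_n(t_n+\cdot)\to u_0$ locally uniformly on $[0,\infty)$, where $u_0(+\infty)=\theta_0\in E$. Then there is a finite chain $u_1,\dots,u_N$ starting at $\theta_0$ such that, along a subsequence,

1) the integrals $\int_{t_n}^\infty|\varphi(\sigma_n)|$ are bounded;

2) for any $s_n\ge t_n$, the distance from $\sigma_n(s_n)$ to the union of the ranges of $u_0,\dots,u_N$ tends to zero.
\end{lemma}

\begin{proof}
Put $t_n^0=t_n$. Suppose that $\sigma_n(t_n^j+\cdot)\to u_j$ and $u_j(+\infty)=\theta_j$. Choose $T_j$ so large that $|u_j-\theta_j|\le d/2$ on $[T_j,\infty)$ and that the upper limit in \eqref{tail} with $T=T_j$ is less than $1$. For large $n$, let $t_n^{j+1}\le\infty$ be the first moment after $t_n^j+T_j$ at which $|\sigma_n-\theta_j|=d$. Then $t_n^{j+1}-t_n^j\to\infty$.

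If $t_n^{j+1}=\infty$ for infinitely many $n$, pass to these $n$ and stop. Otherwise a subsequence of $\sigma_n(t_n^{j+1}+\cdot)$ tends to a complete solution $u_{j+1}$. It satisfies $|u_{j+1}-\theta_j|\le d$ for $t\le0$, with equality at $t=0$. By Lemma~\ref{L1} it is a connection starting at $\theta_j$. Since there are no infinite chains, the process stops at some $j=N$.

The half-line $[t_n,\infty)$ is now divided into $N+1$ intervals of fixed lengths $T_j$ and $N+1$ intervals on which $|\sigma_n-\theta_j|\le d$. Lemma~\ref{L1} gives 1).

For 2), it suffices to consider subsequences with $t_n^j\le s_n<t_n^{j+1}$ for a fixed $j$. If $s_n-t_n^j$ or $t_n^{j+1}-s_n$ is bounded, use the convergence to $u_j$ or $u_{j+1}$. If both tend to infinity, every limit of $\sigma_n(s_n+\cdot)$ is a complete solution staying within $d$ of $\theta_j$. By Lemma~\ref{L1} it equals $\theta_j=u_j(+\infty)$.
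\end{proof}

\begin{theorem}\label{T1}
The following statements are equivalent.

{\rm(i)} Condition {\rm(H)} holds, and \eqref{red} is $r$-gradient-like for some $r\in(0,r_*)$.

{\rm(ii)} There exist $A,B>0$ such that every solution of \eqref{red} with $g\in L^1$ satisfies
\begin{equation}\label{gain}
\int_0^\infty\bigl(|\dot\sigma|+|\varphi(\sigma)|\bigr)\,dt\le A+B\|g\|_1 .
\end{equation}
If they hold, every complete solution has a limit $u(+\infty)\in E$, and there are no infinite chains.
\end{theorem}

\begin{proof}
Assume (i). Complete solutions converge at $+\infty$, since their free terms are $O(e^{-rt})$. Suppose an infinite chain starts at $\theta_0$. By Lemma~\ref{L1}, each of its members has oscillation greater than $d$ on some compact interval $I_j$. Lemma~\ref{L2} with $u_0\equiv\theta_0$ and $g=0$ then gives a nonconvergent $C^1$ solution with a free term $O(e^{-rt})$. This contradicts (i). So Lemma~\ref{L3} is applicable.

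We claim that there exist $\eps_0,C_1>0$ such that, for every solution and every $a\ge0$,
\begin{equation}\label{claim}
\int_a^\infty|g|\le\eps_0\quad\Longrightarrow\quad\int_a^\infty|\eta|\le C_1 .
\end{equation}
Otherwise there are solutions with $\int_{a_n}^\infty|g_n|\le1/n$ and $\int_{a_n}^\infty|\eta_n|\ge n$. Put $t_n=a_n+\sqrt n$. After subtracting multiples of $\Delta$ and passing to a subsequence, $\sigma_n(t_n+\cdot)$ tends to a complete solution. By Lemma~\ref{L3}, $\int_{t_n}^\infty|\eta_n|$ is bounded along a subsequence. But it is at least $n-m\sqrt n$. This proves \eqref{claim}.

Replacing $g$ by zero after some moment does not change the solution before that moment. Hence \eqref{claim} holds with any interval in place of $[a,\infty)$. Divide $[0,\infty)$ into at most $1+\|g\|_1/\eps_0$ intervals on each of which $\int|g|\le\eps_0$. We obtain $\|\eta\|_1\le C_1(1+\|g\|_1/\eps_0)$. Together with $\|\dot\sigma\|_1\le\|g\|_1+\|\kk\|\|\eta\|_1$, this gives (ii).

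Conversely, \eqref{gain} implies that $\sigma$ has a limit and that this limit is a zero of $\varphi$. It remains to prove (H). Suppose $\chi_\theta(i\omega)=0$. Then $\sigma=\theta+\eps\cos\omega t$ solves \eqref{red} with
\[
|g(t)|\le o(\eps)+L\eps|\kk|((t,\infty))\qquad(\eps\to+0),
\]
uniformly in $t$. Apply \eqref{gain} to $g\one_{[0,T]}$, divide by $T$ and let $T\to\infty$. Since $\varphi'(\theta)\ne0$, we get $c\eps\le o(\eps)$ with $c>0$, which is impossible.
\end{proof}

\noindent\textbf{Remark.} The frequency inequality used in \cite{SPU} reads
\[
\operatorname{Re}\{\vartheta K-\tau(K+\alpha_1^{-1}i\omega)^*(K+\alpha_2^{-1}i\omega)\}-\eps|K|^2-\delta\ge0,
\]
where $K=K(i\omega)$, $\vartheta,\tau,\eps,\delta>0$, $\alpha_1=\min\varphi'$ and $\alpha_2=\max\varphi'$. It implies (H). Indeed, if $K=-i\omega/a$ with $a=\varphi'(\theta)$, the real part above equals $-\tau\omega^2a^{-2}(1-a/\alpha_1)(1-a/\alpha_2)\le0$. Thus (i) holds whenever a criterion based on this inequality establishes convergence for all continuous exponentially decaying $\alpha$.

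\section{Example}

We construct a system which satisfies (H) and is $r$-gradient-like for every $r>r_*$. In Section V we shall see that it fails to lock for small $\mu>0$.

We start from a damped pendulum with a saddle-to-saddle connection and add a weak, slowly fading memory, through which each slip hinders the next one. The mechanism is that of a twisted homoclinic orbit, known from finite-dimensional bifurcation theory \cite{HS}. We write the nonlinearity as a linear function minus a staircase, a smooth version of McKean's device \cite{McKean}.

\subsection*{A. The nonlinearity and the kernel}

Let $\Delta=1$, $\rho=0$, $b=3/2$. Take a smooth function $v$ on $[0,1]$ with
\[
v(x)=x/2\ \text{ on }[0,0.7],\qquad v''<0\ \text{ on }(0.7,0.9),\qquad v(x)=2(1-x)\ \text{ on }[0.9,1].
\]
It can be obtained by mollifying $\min\{x/2,\,2(1-x)\}$. Extend $v$ periodically and put
\[
f=v(v'+b),\qquad\varphi=-f,\qquad S(x)=x-f(x).
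\]
The function $f$ is smooth, and $S=n$ on $[n-0.1,n+0.7]$ for $n\in\Z$. Since $-2\le v'\le1/2$, we have $S'=1-v'(v'+b)-vv''\ge0$. On $[0,1)$ the function $\varphi$ has exactly two zeros. One is $0$, with $\varphi'(0)=-1$. The other is the point $\theta_s$ where $v'=-b$, with $\varphi'(\theta_s)=-vv''>0$.

For small $\eps>0$ define
\[
q(p)=1-p(p+b)=(\tfrac12-p)(p+2),\qquad W(p)=\frac{e^{-p}}{(p+1)(p+2)^3},\qquad K=\frac{1+\eps pWq}{p+b+\eps Wq}.
\]
The poles of $K$ in $\operatorname{Re}p\ge-5/4$ are roots of
\[
p+1+\eps\,\frac{e^{-p}(\frac12-p)}{(p+b)(p+2)^2}=0 .
\]
The coefficient of $\eps$ is bounded in this half-plane. By Rouch\'e's theorem there is a single root, equal to $-1-3e\eps+O(\eps^2)$. Moreover,
\[
K-\frac1{p+b}=-\frac{\eps Wq^2}{(p+b)(p+b+\eps Wq)}=O\Bigl(\frac{\eps}{1+|p|^2}\Bigr)
\]
in this half-plane, outside a fixed neighborhood of $-1$. Hence $K$ is the transform of a real continuous kernel $\gamma=O(e^{-r_1t})$ on $[0,\infty)$, with some $r_1\in(1,5/4)$. The norm $\|\gamma\|_1$ is bounded uniformly in $\eps$.

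The equilibrium $\theta_s$ is stable for $\eps=0$, and hence for small $\eps$. At the origin,
\[
\chi_0=p-K=-\frac{q}{p+b+\eps Wq}.
\]
Its only zeros with $\operatorname{Re}p\ge-1$ are $1/2$ and $-1$. So (H) holds and $r_*=1$.

The inverse transform $V$ of $W$ vanishes for $t\le1$ and equals $\frac12e^{1-t}\int_0^{t-1}\tau^2e^{-\tau}d\tau$ for $t\ge1$. Thus $V\ge0$, both $V$ and $\dot V$ are $O(e^{-t})$, and $V(t)\ge ce^{-t}$ for $t\ge2$. Put
\[
U^0(t)=\begin{cases}\frac45e^{t/2},&t\le0,\\ 1-\frac15e^{-2t},&t\ge0,\end{cases}\qquad U=U^0+\eps V .
\]
The two-sided transform of $\dot U^0$ is $1/q$, and that of $\dot U$ is
\begin{equation}\label{H}
H=\frac1q+\eps pW=\frac K{K-p}.
\end{equation}

\subsection*{B. An auxiliary planar equation}

Consider
\begin{equation}\label{plane}
\ddot x+b\dot x=x-S(x+y(t)).
\end{equation}
For $y=0$ this is the pendulum equation $\ddot x+b\dot x=f(x)$. It has saddles at the integers, sinks at $\theta_s+\Z$, and the invariant curve $\Gamma=\{\dot x=v(x)\}$.

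Let $x_*$ be the solution on $\Gamma$ going from $0$ to $1$. It crosses $[0.7,0.9]$ in time less than $1$, because $v>0.2$ on $[0.7,0.9)$. Shift time so that
\[
a_-=x_*(0)<0.7,\qquad a_+=x_*(1)>0.9 .
\]
We call $[n+a_-,n+a_+]$ the $n$th \emph{gate}. Along any solution of \eqref{plane}, as long as $\dot x>0$, the function $Z=\dot x^2-v(x)^2$ satisfies
\begin{equation}\label{Z}
\dot Z=-\frac{2b\dot x}{\dot x+v(x)}\,Z-2\dot x\,\bigl[S(x+y)-S(x)\bigr].
\end{equation}

\begin{lemma}\label{L4}
Let $y=0$. A solution of \eqref{plane} on $\R$ with bounded $\dot x$ either lies on $\Gamma$ or tends to a sink as $t\to+\infty$.
\end{lemma}

\begin{proof}
Above $\Gamma$ we have $Z>0$ and $dZ/dx\le-cZ$ with some $c>0$. Then $\dot x\ge\sqrt{Z(0)}$ for $t\le0$. So $x\to-\infty$ and $Z\to\infty$ as $t\to-\infty$, contrary to the boundedness of $\dot x$.

Below $\Gamma$, integers can be crossed only from right to left. The energy $\dot x^2/2-F(x)$, where $F'=f$, has derivative $-b\dot x^2$. Also $F(x+1)-F(x)=b\int_0^1v>0$. These facts show that $x$ is bounded in both time directions. By LaSalle's principle it tends to equilibria at both ends.

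Suppose that $x(+\infty)=n\in\Z$. Then $x>n-1$ at all times. The limit $x(-\infty)$ is a saddle with greater energy, so it equals $n-1$. But the only orbit leaving $n-1$ to the right lies on $\Gamma$, a contradiction.
\end{proof}

\subsection*{C. Behavior of the unperturbed system}

\begin{theorem}\label{T2}
For all sufficiently small $\eps>0$, the system constructed above is $r$-gradient-like for every $r>r_*=1$. Moreover, $D_0(M,r)<\infty$ for all $M>0$ and $r>1$.
\end{theorem}

\begin{proof}
Below, positive constants $c,C$ depend only on $v$. The constants $C_*,t_0,t_1$ may also depend on $M,r,\eps$, but not on the solution.

\emph{Step 1: reduction to \eqref{plane}.} Let $|g|\le Me^{-rt}$. We may assume $0\le\sigma(0)<1$. Extend $\sigma$ and $g$ by zero to $t<0$, and put $s=S(\sigma)$. On $\R$,
\[
\dot\sigma-\gamma*\sigma=-\gamma*s+g+\sigma(0)\delta_0 .
\]
Since $\sigma$ grows at most linearly, we may convolve with the function $G$ whose transform is $1/\chi_0=-(p+b)/q-\eps W$. By \eqref{H},
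\begin{equation}\label{rep}
\sigma=\dot U*s+G*g+\sigma(0)G .
\end{equation}
Put $x=\dot U^0*s$ and $y=\sigma-x$. Then $x$ solves \eqref{plane}. Since $r>1$, for $t>0$ we have
\begin{equation}\label{y}
y(t)=\eps\int_0^tV(t-\tau)\dot s(\tau)\,d\tau+\beta(t),\qquad|\beta|+|\dot\beta|\le C_*e^{-t}.
\end{equation}
As $|\dot s|\le C(1+Me^{-rt})$, there is $t_0$ such that $|\dot x|\le C$ and $|y|+|\dot y|\le C\eps$ for $t\ge t_0$.

\emph{Step 2: solutions which move away from $\Gamma$.} Around each sink take a small sublevel set of a quadratic Lyapunov function $\mathcal V$, in which $\dot{\mathcal V}\le-c\mathcal V+Cy^2$. Let $\mathcal N$ be the periodic union of these sets. For small $\eps$, each of them is forward invariant for $t\ge t_0$.

If $(x,\dot x)$ enters the set around $\theta$ after $t_0$, then $\limsup|x-\theta|\le C\limsup|y|$. On the other hand, $y=\eps\dot V*(s-S(\theta))+o(1)$, so $\limsup|y|\le C\eps\limsup|x+y-\theta|$. For small $\eps$ these upper limits vanish, and $\sigma\to\theta$.

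Fix a small $\nu>0$, depending only on $v$, as required in Step 3. There is $T$ with the following property for all small $\eps$: if $t\ge t_1:=t_0+T$ and $|\dot x-v(x)|\ge\nu$ at time $t$, then $(x,\dot x)\in\mathcal N$ at time $t+T$. Otherwise we could let $T\to\infty$ and $\eps\to0$, shifting $t$ to zero and $x$ by integers. A subsequential limit would contradict Lemma~\ref{L4}.

Let $t_2\le\infty$ be the first moment in $[t_1,\infty)$ with $|\dot x-v(x)|\ge\nu$. The displacement of $\sigma$ before $t_1$ and after $t_2$ is at most $C_*$, and $\sigma$ converges if $t_2<\infty$.

\emph{Step 3: solutions which stay near $\Gamma$.} Consider $[t_1,t_2)$, with $\nu$ and $\eps$ small. Inside the gates we have $\dot x\ge c$ and $\dot\sigma>0$, and a crossing takes time at most $2$. Between the gates $s$ is constant. Hence $x$ crosses consecutive gates from left to right, $\dot s\ge0$, and each full crossing increases $s$ by $1$.

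It suffices to bound the number of crossings by $C_*$. Indeed, the displacement is then bounded by $C_*$. If $t_2=\infty$, then $s$ is eventually a constant integer, and $\sigma$ tends to it by \eqref{rep}.

Let $x$ complete a full crossing of gate $n$ at time $\tau_n$ and reach gate $n+1$ at time $\tau_n+T_n<t_2$. In between, $s=n+1$ and
\[
x(t)=n+1+A_ne^{(t-\tau_n)/2}-B_ne^{-2(t-\tau_n)} .
\]
At the two ends of this interval, $\dot x-v(x)$ equals $\frac52A_n$ and $\frac52B_ne^{-2T_n}$. Thus $|A_n|<\nu$ and $B_n=1-a_++A_n\in(0,1)$. Also $A_ne^{T_n/2}=a_-+B_ne^{-2T_n}\ge a_-$. Consequently,
\begin{equation}\label{ends}
T_n\ge2\ln(a_-/\nu)\ge2,\qquad Z(\tau_n)\ge ce^{-T_n/2},\qquad0<Z(\tau_n+T_n)\le Ce^{-2T_n}.
\end{equation}

Now let $x(t)$ be in gate $n+1$. In \eqref{y}, the crossing of gate $n$ contributes at least $c\eps e^{-T_n}$. The rest of $[t_1,t]$ contributes a nonnegative amount. The interval $[0,t_1]$ and the term $\beta$ contribute at most $C_*e^{-t}\le C_*e^{-\tau_n-T_n}$ in absolute value. After discarding at most $C_*$ initial crossings, $\tau_n$ is large enough to give
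\[
y\ge c\eps e^{-T_n}\qquad\text{in gate }n+1 .
\]
For a small constant $y_0>0$, the integral of $S(x+y_0)-S(x)$ over a gate equals $y_0$. Integrate \eqref{Z} across gate $n+1$, noting that the integrating factor lies between $e^{-4b}$ and $1$. If gate $n+2$ is reached before $t_2$, then \eqref{ends} yields
\[
ce^{-T_{n+1}/2}\le Z(\tau_{n+1})\le Ce^{-2T_n}-c\eps e^{-T_n}.
\]
This forces both $T_n\le\ln(C/\eps)$ and $T_{n+1}\ge4T_n-C$. The constants here do not depend on $\nu$, so for small $\nu$ the second inequality gives $T_{n+1}\ge2T_n$. The two inequalities can therefore hold for only a bounded number of consecutive $n$.
\end{proof}

\section{Estimates for the singularly perturbed equation}

We return to the general system. Put $\ell_\mu(t)=\mu^{-1}e^{-t/\mu}$ for $t\ge0$. As in \cite{SPU}, we solve \eqref{pert} for $\dot\sigma$. The result shows that a solution of \eqref{pert} also solves \eqref{red}, with the free term
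\begin{equation}\label{gmu}
g^\mu=\ell_\mu*g+\dot\sigma(0)e^{-t/\mu}+\kk*(\eta-\ell_\mu*\eta).
\end{equation}
Theorem~\ref{T1} now permits a small-gain argument.

\begin{theorem}\label{T3}
Assume {\rm(H)}, and let \eqref{red} be $r$-gradient-like for some $r\in(0,r_*)$. Take $A,B$ from \eqref{gain} and put $\mu_0=(BL\|\kk\|)^{-1}$. Then for $0<\mu<\mu_0$ every solution of \eqref{pert} with $g\in L^1$ tends to an equilibrium, and
\begin{equation}\label{gainmu}
\int_0^\infty\bigl(|\dot\sigma|+|\varphi(\sigma)|\bigr)\,dt\le\frac{A+B\bigl(\|g\|_1+\mu|\dot\sigma(0)|+\mu m\|\kk\|\bigr)}{1-\mu/\mu_0}.
\end{equation}
The number of slipped cycles is at most the right-hand side divided by $\Delta$.
\end{theorem}

\begin{proof}
Put $I_T=\int_0^T(|\dot\sigma|+|\eta|)$. The variation of $\eta$ on $(-\infty,T]$ is at most $m+LI_T$. Hence $\int_0^T|\eta(t)-\eta(t-\tau)|\,dt\le\tau(m+LI_T)$ for $\tau\ge0$. Since $\int\ell_\mu=1$ and $\int\tau\ell_\mu(\tau)\,d\tau=\mu$,
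\begin{equation}\label{var}
\int_0^T|\kk*(\eta-\ell_\mu*\eta)|\le\mu\|\kk\|(m+LI_T).
\end{equation}
Applying \eqref{gain} to $g^\mu\one_{[0,T]}$, we get
\[
I_T\le A+B\bigl(\|g\|_1+\mu|\dot\sigma(0)|+\mu m\|\kk\|\bigr)+(\mu/\mu_0)I_T .
\]
This proves \eqref{gainmu}. Convergence follows from \eqref{gainmu}, and the last assertion from \eqref{slip}.
\end{proof}

The next theorem compares the exact worst-case deviations.

\begin{theorem}\label{T4}
Assume {\rm(H)}, and let \eqref{red} be $r$-gradient-like with $0<r<r_*$. Then for all $M'>M>0$
\[
D_0(M,r)\le\liminf_{\mu\to+0}D_\mu(M,r)\le\limsup_{\mu\to+0}D_\mu(M,r)\le D_0(M',r)<\infty .
\]
In particular, $D_\mu(M,r)\to D_0(M,r)$ for all but countably many $M$. If $D_0(M',r)<k\Delta$, then for small $\mu$ every solution of \eqref{pert} with $|g|\le Me^{-rt}$ and $|\dot\sigma(0)|\le M$ slips fewer than $k$ cycles.
\end{theorem}

\begin{proof}
All these quantities are finite by Theorems~\ref{T1} and~\ref{T3}. By \eqref{gainmu} and \eqref{var}, the last two terms of \eqref{gmu} are $O(\mu)$ in $L^1$, uniformly over the data defining $D_\mu(M,r)$.

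For fixed data we thus have $g^\mu\to g$ in $L^1$. By Gronwall's inequality, the perturbed solution tends locally uniformly to the unperturbed one. This gives the first inequality.

For the upper bound, choose $\mu_n\to0$, admissible solutions $\sigma_n$ with free terms $g_n$, and moments $s_n$ such that $|\sigma_n(s_n)-\sigma_n(0)|$ tends to the upper limit in question. By periodicity and compactness we may assume that $\sigma_n(0)$ converges and that $g_n\to g$ weakly-$*$ in $L^\infty$, with $|g|\le Me^{-rt}$.

The primitives of $g_n^{\mu_n}$ converge locally uniformly to the primitive of $g$. So $\sigma_n$ tends locally uniformly to a solution $u_0$ of \eqref{red} with free term $g$. This solution tends to an equilibrium by Theorem~\ref{T1}. For large $n$ we have $|\ell_{\mu_n}*g_n|\le2Me^{-rt}$, so the free terms $g_n^{\mu_n}$ satisfy \eqref{tail} with $t_n=0$.

By Lemma~\ref{L3}, the upper limit is at most
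\[
\max_{0\le j\le N}\ \sup_t|u_j(t)-u_0(0)|
\]
for some finite chain starting at $u_0(+\infty)$. Apply Lemma~\ref{L2} with $\eps=M'-M$. Each value $u_j(t)$ is attained by a solution of \eqref{red} which starts at $u_0(0)$ and has $|\tilde g|\le M'e^{-rt}$. Hence the displayed quantity is at most $D_0(M',r)$.

Finally, the monotone function $D_0(\cdot,r)$ has at most countably many discontinuities.
\end{proof}

We now show that the restriction $r<r_*$ cannot be dropped.

\begin{theorem}\label{T5}
Consider the system of Section IV with sufficiently small $\eps>0$. There exist $M_1,\mu_1>0$ such that for every $\mu\in(0,\mu_1)$ equation \eqref{pert} has a solution with
\[
\sigma(t+T)=\sigma(t)+1\qquad(t\ge0)
\]
for some $T>0$. Its free term is continuous, $|g|\le M_1e^{-r_1t}$, and $|\dot\sigma(0)|\le M_1$. Consequently, for $r_*<r\le r_1$ and $M\ge M_1$,
\[
D_0(M,r)<\infty,\qquad D_\mu(M,r)=\infty\quad(0<\mu<\mu_1).
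\]
\end{theorem}

\begin{proof}
\emph{Step 1: the perturbed step response.} Put $K_\mu=K/(1+\mu p)$. By \eqref{H},
\[
H_\mu:=\frac{K_\mu}{K_\mu-p}=H+\mu p\,\widehat Q_\mu,\qquad\widehat Q_\mu=\frac{H(H-1)}{1+\mu p(1-H)} .
\]
In the strip $|\operatorname{Re}p|\le1/4$ we have $|H|\le C/(1+|p|^2)$. For small $\mu$ the last denominator has modulus at least $|1+\mu p|/2$ there. Let $Q_\mu$ be the inverse transform of $\widehat Q_\mu$. Shifting the contour and using dominated convergence, we find that, as $\mu\to+0$,
\begin{equation}\label{Q}
|Q_\mu(t)|\le Ce^{-|t|/4},\qquad\mu|\dot Q_\mu(t)|\le o(1)e^{-|t|/4},\qquad Q_\mu\to\dot U*\dot U-\dot U\ \text{ uniformly}.
\end{equation}
The derivative of $U_\mu=U+\mu Q_\mu$ has the transform $H_\mu$. Direct integration gives
\[
(\dot U^0*\dot U^0-\dot U^0)(t)=\dot U^0(t)\Bigl(\frac25|t|-\frac{17}{25}\Bigr),
\]
which is negative on $[-1,1]$. So $Q_\mu<0$ on $[-1,1]$ for small $\eps$ and $\mu$.

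\emph{Step 2: a candidate solution.} For a probability measure $\lambda$ on $[0,1]$ and $T\ge3$, define
\begin{equation}\label{cand}
u(t)=\sum_{n\in\Z}\int\bigl[U_\mu(t-nT-\tau)-\one_{n<0}\bigr]\lambda(d\tau).
\end{equation}
Then $u(t+T)=u(t)+1$. On $[0,1]$ we have $u=U^0*\lambda+y$, where $y=Y*\lambda$ and, for $|\xi|\le1$,
\[
Y(\xi)=\sum_{n\ge1}\Bigl[\tfrac45e^{(\xi-nT)/2}-\tfrac15e^{-2(\xi+nT)}+\eps V(\xi+nT)\Bigr]+\mu\sum_{n\in\Z}Q_\mu(\xi+nT).
\]
Here we used that $V(\xi)=0$ for $\xi\le1$.

The first sum is positive for large $T$, and tends to zero in $C^1[-1,1]$ as $T\to\infty$. Fix a large $T_0$ and then take $\mu$ small. By \eqref{Q}, $Y>0$ for $T=T_0$, and $\|Y\|_{C^1}$ is as small as we wish for all $T\ge T_0$. For this $\mu$, we have $Y\to\mu Q_\mu<0$ as $T\to\infty$. Choose $T_1>T_0$ such that $Y<0$ for $T=T_1$.

\emph{Step 3: a fixed point.} Given $\lambda$ and $T\in[T_0,T_1]$, solve \eqref{plane} on $[0,1]$ with this $y$ and with $x(0)=a_-$, $\dot x(0)=a_-/2$. Both $x$ and $x+y$ are $C^1$-close to $x_*$. So they have positive derivatives and pass from $(0,0.7)$ to $(0.9,1)$. Therefore $\lambda'=dS(x+y)$ is a probability measure on $[0,1]$. Let $T'$ be the point of $[T_0,T_1]$ nearest to $T-Z(1)$.

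Equip the measures with the weak topology. The map $(\lambda,T)\mapsto(\lambda',T')$ is continuous, since $y$, $x$ and $\dot x$ depend continuously on $(\lambda,T)$ in the uniform norm. By the Schauder--Tychonoff theorem, this self-map of a compact convex set has a fixed point.

We have $Z(0)=0$. If $T=T_0$, then $y>0$, so \eqref{Z} gives $Z(1)<0$ and $T'>T_0$. If $T=T_1$, then $y<0$, so $Z(1)>0$ and $T'<T_1$. At the fixed point, therefore, $T_0<T<T_1$ and $Z(1)=0$.

\emph{Step 4: verification.} At the fixed point $\dot x(1)=2(1-x(1))$. Extend $x$ by $a_-e^{t/2}$ for $t<0$ and by $1-(1-x(1))e^{-2(t-1)}$ for $t>1$. We get a bounded increasing solution of
\[
x-\ddot x-b\dot x=\lambda((-\infty,t])
\]
on $\R$. The bounded solution is unique, so $x=U^0*\lambda$. Hence $u=x+y$ and $S(u(t))=\lambda([0,t])$ on $[0,1]$.

On $[1,T]$, formula \eqref{cand} gives
\[
u(t)=x(t)+x(t-T)+O(e^{-T_0/2}+\eps+\mu).
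\]
The sum $x(t)+x(t-T)$ lies in $[x(1),1+a_-]$, and $x(1)$ is close to $a_+$. For large $T_0$ and small $\eps,\mu$ it follows that $0.9<u<1.7$, so $S(u)=1$ on $[1,T]$.

Thus $dS(u)$ is the $T$-periodic repetition of $\lambda$, and \eqref{cand} says that $u=\dot U_\mu*S(u)$. Since $(p-K_\mu)H_\mu=-K_\mu$, we obtain $\dot u+\ell_\mu*\gamma*\varphi(u)=0$. Equivalently,
\[
\mu\ddot u+\dot u+\gamma*\varphi(u)=0\qquad\text{on }\R .
\]
The restriction of $u$ to $t\ge0$ solves \eqref{pert} with
\[
g(t)=-\int_t^\infty\gamma(\tau)\varphi(u(t-\tau))\,d\tau,\qquad|\dot u(0)|\le m\|\gamma\|_1 .
\]
This gives $M_1$ independent of $\mu$. The finiteness of $D_0$ is Theorem~\ref{T2}.
\end{proof}

The proof of Theorem~\ref{T3} uses only \eqref{gain}, so the example violates \eqref{gain}. By Theorems~\ref{T1} and~\ref{T2}, it is $r$-gradient-like for every $r>1$ and for no $r<1$. Hence $r_*$ cannot in general be replaced by a larger number in Theorems~\ref{T1}, \ref{T3} or~\ref{T4}.

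\section{CONCLUSION}

For Volterra synchronization systems with hyperbolic equilibria, whether the unperturbed equation controls cycle slipping depends on the decay rate of the admitted free terms. Gradient-like behavior at one rate $r<r_*$ gives an affine estimate which is uniform in the small parameter. It also determines the limiting worst-case deviation for all but countably many amplitudes. At rates $r>r_*$, even convergence together with a uniform bound on slipping may be destroyed by every sufficiently small singular perturbation. The endpoint $r=r_*$ and effective values of the constants in \eqref{gain} remain to be studied.

\end{document}
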